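\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Optimal aggregation and the value of replies]{Optimal aggregation in an interactive branching network, and the value of replies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a network in which $d$ individuals start conversations and answer each other's messages. The message counts on the $K=d^2-d$ directed pairs are hidden. In each time slot an observer reads $J$ linear counters, and between slots the observer may switch among $L$ configurations of these counters. We ask how many slots are needed to learn the pairwise parameters when the counters, the schedule and the estimator are all chosen optimally, and whether replies reduce this number.

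\noindent For Poisson immigration and Bernoulli replies we answer both questions. Up to logarithmic factors, and away from the points where $r$ jumps, the number of slots is
\[
\Big(\frac K{JL}\Big)^r\max\Big\{L,\frac K{J^r}\Big\},
\]
where $r$ is the least integer with $(JL)^r\ge K$. Without replies the same formula holds, but $r$ is the least integer with $LJ^r\ge K$. So replies do not improve the exponent when the counters are fixed, whereas with switching they can save an arbitrarily large power of $K$. Explicit cumulant estimators attain these rates. The lower bounds rest on an estimate for the singular values of Poisson convolution, and use no property of the linear counters other than their entropy.

\noindent The case without replies is Vardi's model of network tomography, for which we obtain a finite-sample lower bound that holds for every routing matrix.
\end{abstract}

\maketitle

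\section{Introduction}\label{sec:intro}

A large communication network has too many pairs of users for each pair to be monitored. What gets recorded is a much smaller set of totals, and often only some of these totals can be read at any one time. The parameters of individual pairs must then be inferred from the way the totals fluctuate together.

Hasanli, Mandjes and Wang \cite{HMW} showed that replies leave a usable signature in such data. In their model, lagged covariances of the numbers of messages sent and received by each individual determine all pairwise parameters. This raises two quantitative questions. How far can the data be aggregated, and at what cost in observation time? And does the temporal dependence caused by replies actually lower this cost?

\smallskip

{\it Model \& objectives ---}
We use the Poisson--Bernoulli branching network of \cite{HMW}, which has $K=d^2-d$ latent components, but treat the observation scheme as something to be optimized. A \emph{counter} is a weighted sum of latent counts, and a \emph{configuration} is a list of $J$ counters. The observer has $L$ configurations and reads one of them per slot, according to a schedule fixed in advance. The scheme of \cite{HMW} has $J=2d$ and $L=1$. Polling one individual per slot corresponds to $J=2$ and $L=d$.

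We seek the number of slots needed to reach a small mean squared error per pair, using the best scheme and the best estimator. Up to logarithmic factors, and away from the jumps of $r$, it turns out to be
\begin{equation}\label{eq:Phi}
\Phi_r:=\Big(\frac K{JL}\Big)^r\max\Big\{L,\frac K{J^r}\Big\},
\qquad\text{where}\quad
r=\begin{cases}
\lceil \log K/\log(JL)\rceil&\text{with replies},\\
\lceil \log(K/L)/\log J\rceil&\text{without replies}.
\end{cases}
\end{equation}
For $L=1$ the two answers agree. For larger $L$ they can be far apart, because a conversation links counters that are never read together. For instance, with $J=2$ and $L=d$, order $d^4$ slots suffice if there are replies, and this is optimal up to logarithms. If there are no replies, no scheme with this budget succeeds in polynomially many slots.

\smallskip

{\it Literature \& contribution ---}
The results of \cite{HMW} are identifiability, consistency and asymptotic normality, for one scheme and fixed $d$. That paper lists growing networks, other observation mechanisms and statistical efficiency among its open directions. See \cite{BMW} for related work on branching processes observed through aggregate counts.

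Without replies, the model is the network tomography problem of Vardi \cite{Vardi}, who proved identifiability when the routing matrix has distinct nonzero columns. Later work treats higher-order cumulants \cite{LEM,SM}, dependent traffic \cite{SM}, likelihood inference \cite{Haz}, and efficient projections of the data for a given routing matrix \cite{CC}. Changing the routing to obtain extra equations was proposed in \cite{Soule}. To our knowledge, the sample size required by the best scheme in a large network has not been determined.

Two kinds of lower bounds are close to ours. If each sample of a $K$-dimensional Gaussian or Bernoulli vector is compressed to $J$ bits, then order $K/J$ samples are needed \cite{BHO}. This is tight for unrestricted encoders, but polynomially smaller than \eqref{eq:Phi} whenever $JL$ is polynomially smaller than $K$. For underdetermined mixtures of independent Poisson sources with an unknown mixing matrix, \cite{And} proves exponential lower bounds for random matrices in low dimension. Both results concern independent samples.

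Our contribution is a pair of matching bounds, with and without replies. The main difficulty is the lower bound. It has to cover all integer matrices, including those that encode information arithmetically, so a Gaussian approximation of the counters is not available. We work instead with the operator that adds independent Poisson traffic to the counters. Its largest nontrivial singular value is the maximal correlation of \cite{DKS}, and \cite{Joh} relates the next one to the decay of Fisher information in the central limit theorem. We bound the number of singular values above each level, using only the entropy of the counters. The idea that small entropy increments force near-invariance under shifts comes from the theory of random walks \cite{BDKY,KV}.

\smallskip

{\it Organization ---}
Section~\ref{sec:model} defines the model and the minimax risk, and Section~\ref{sec:mom} computes the stationary cumulants. Section~\ref{sec:est} contains the upper bound (Theorem~\ref{thm:upper}), the lower bound (Theorem~\ref{thm:lower}) and their combination (Theorem~\ref{thm:main}). Section~\ref{sec:ill} evaluates the results in examples. The two lemmas behind the lower bound are proved in the appendix.

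\section{Model and notations}\label{sec:model}

Let $d\ge3$, let $E$ be the set of the $K=d^2-d$ directed pairs, and let $\mathcal P$ be the set of the $K/2$ unordered pairs. For $e=(i,j)$ write $\bar e=(j,i)$. Put $e^{(k)}=e$ for even $k$ and $e^{(k)}=\bar e$ for odd $k$. The latent process is the stationary solution of
\[
X_{e,n+1}=I_{e,n+1}+\sum_{k=1}^{X_{\bar e,n}}R_{\bar e,n+1,k},\qquad e\in E,
\]
where the variables $I_{e,n}\sim\operatorname{Poisson}(\lambda_e)$ and $R_{e,n,k}\sim\operatorname{Bernoulli}(m_e)$ are all independent. The parameter is $\theta=(\lambda_e,m_e)_{e\in E}$. We fix $\kappa\in(0,\frac14]$ and always assume that $\theta$ lies in
\[
\Theta:=\{\theta:\ \kappa\le\lambda_e\le1/\kappa,\ \ 0\le m_e\le1-\kappa\ \text{ for all }e\}.
\]
Networks \emph{with replies} form the subset $\Theta_1$ on which all $m_e\ge\kappa$. Networks \emph{without replies} form the subset $\Theta_0$ on which all $m_e=0$.

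A \emph{scheme} consists of matrices $A_1,\dots,A_L\in\{0,1,\dots,K\}^{J\times K}$ and a schedule $\ell_1,\dots,\ell_N\in\{1,\dots,L\}$. The data are
\[
Y_n=A_{\ell_n}X_n,\qquad n=1,\dots,N.
\]
We assume $JL\le K$, and write
\[
w:=\frac K{JL},\qquad\text{so that}\qquad \Phi_r=\frac{w^rK}{\min\{K/L,\,J^r\}}.
\]
For $i=0,1$, the object of study is the minimax risk
\[
\mathcal R_i(N):=\inf_{\text{schemes}}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta_i}\ \frac1K\,\E_\theta\|\hat\theta-\theta\|^2 .
\]
Logarithms are natural. The letter $C$ denotes constants that depend only on $\kappa$ and on the integer $r$ under consideration, and that may change from line to line.

\begin{remark}
The proofs use only that $E$ consists of $K\ge6$ elements matched in pairs $\{e,\bar e\}$. They therefore cover any known contact graph. On $\Theta_0$ the matching plays no role, and $E$ may be the set of routes in a tomography problem with $J$ links and $L$ routing tables.\hfill$\Diamond$
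\end{remark}

\section{Moments in stationarity}\label{sec:mom}

\subsection{Threads and cumulants}
An immigrant and its successive replies form a \emph{thread}. A thread contributes one message per slot, in alternating directions, until a message goes unanswered. By the marking property of the Poisson distribution, the numbers of threads with given first slot, first direction and length are independent Poisson variables.

Let $c_e(k)$ be the expected number of threads that are alive in slots $n-k$ and $n$ and have direction $e$ in slot $n$. With $\mu_e:=\E X_{e,n}$, we have
\begin{equation}\label{eq:c}
c_e(0)=\mu_e=\lambda_e+m_{\bar e}\,\mu_{\bar e},\qquad
c_e(k+1)=m_{\bar e}\,c_{\bar e}(k),\qquad
c_e(k)\le\kappa^{-2}(1-\kappa)^k .
\end{equation}
For $U\subseteq E$ write $X_n(U):=\sum_{e\in U}X_{e,n}$.

\begin{lemma}\label{lem:cum}
For sets $U_1,\dots,U_k\subseteq E$ and slots $n_1\le\dots\le n_k$, the joint cumulant of $X_{n_1}(U_1),\dots,X_{n_k}(U_k)$ equals
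\[
\sum_{e\in E}c_e(n_k-n_1)\prod_{i=1}^k\mathbf 1\{e^{(n_k-n_i)}\in U_i\}.
\]
\end{lemma}

\begin{proof}
Each variable is a sum of some of the independent Poisson counts above, and all cumulants of a Poisson variable equal its mean. By multilinearity, the joint cumulant is the expected number of threads counted by all $k$ variables. Now split these threads according to their direction in slot $n_k$.
\end{proof}

\subsection{Inversion}
Fix $r\ge2$. On $\Theta_1$, the recursion \eqref{eq:c} gives
\begin{equation}\label{eq:inv}
m_e=\frac{c_{\bar e}(r)}{c_e(r-1)},\qquad
\mu_e=\frac{c_{e^{(r-1)}}(r-1)}{m_{e^{(0)}}\cdots m_{e^{(r-2)}}},\qquad
\lambda_e=\mu_e-m_{\bar e}\,\mu_{\bar e}.
\end{equation}
Hence the four parameters of $\{e,\bar e\}$ are a function of $c_e(r-1)$, $c_{\bar e}(r-1)$, $c_e(r)$ and $c_{\bar e}(r)$. These numbers lie in $[\kappa^{r+1},\kappa^{-2}]$, and on the corresponding box the function is $C$-Lipschitz. For $r=2$ it is the inverse map of \cite{HMW}.

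\begin{remark}
Lemma~\ref{lem:cum} suggests the two values of $r$ in \eqref{eq:Phi}. Without replies only simultaneous readings are dependent, so there are at most $LJ^r$ informative cumulants of order $r$. With replies, any $r$ of the $JL$ counters can be combined. This count is not a lower bound, since there are infinitely many lags and an estimator need not use cumulants.\hfill$\Diamond$
\end{remark}

\section{Estimation and minimax optimality}\label{sec:est}

\subsection{Estimator and upper bound}
Fix $r\ge2$. Call a list of configurations \emph{$(v,G)$-separating} if for each $e\in E$ there are sets $U_1(e),\dots,U_r(e)\subseteq E$ and a word $a(e)=a(\bar e)\in\{1,\dots,L\}^r$ such that:
\begin{itemize}
\item[$\circ$] each $U_k(e)$ has at most $v$ elements, $U_k(\bar e)=\{\bar f:f\in U_k(e)\}$, and $\bigcap_kU_k(e)=\{e\}$;
\item[$\circ$] configuration $a_k(e)$ contains the counter $X_n(U_k(e))$;
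\item[$\circ$] at most $G$ different words occur.
\end{itemize}

For such a list we use the following schedule. A \emph{round} for the word $a$ consists of $r+1$ slots, in which configurations $a_1,\dots,a_r,a_r$ are read. Each word receives $n_0:=\lfloor N/(G(r+1))\rfloor$ consecutive rounds.

Number the slots of a round for $a(e)$ from $1$ to $r+1$, and consider the readings
\begin{equation}\label{eq:read}
X_{n_k}\big(U_k(e^{(n_r-n_k)})\big),\qquad k=1,\dots,r,
\end{equation}
where $n_k=k$ for $k<r$ and $n_r\in\{r,r+1\}$. By Lemma~\ref{lem:cum}, their joint cumulant is exactly $c_e(n_r-1)$. We estimate it by the joint cumulant of their empirical distribution over the $n_0$ rounds, truncated to $[\kappa^{r+1},\kappa^{-2}]$. Substitution in \eqref{eq:inv} defines $\hat\theta$ on $\Theta_1$.

If every word is constant, the $r$ counters of $e$ can be read in the same slot, and their joint cumulant is $\mu_e$. On $\Theta_0$ we have $\mu_e=\lambda_e$, so there we take the corresponding truncated empirical cumulant as $\hat\lambda_e$, and put $\hat m_e=0$.

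\begin{lemma}\label{lem:sep}
For a $(v,G)$-separating list, $K^{-1}\E_\theta\|\hat\theta-\theta\|^2\le CGv^r/N$ on $\Theta_1$. If every word is constant, the same bound holds on $\Theta_0$.
\end{lemma}

\begin{proof}
If $n_0=0$, then $Gv^r/N\ge1/(r+1)$, and we let $\hat\theta$ be any fixed point of $\Theta$. Otherwise $n_0\ge N/(2G(r+1))$.

Fix one of the cumulants $c$ to be estimated, and let $\hat c$ be its estimator. Let $Z_{1,n},\dots,Z_{r,n}$ be the relevant readings in round $n$, centered at their means and divided by $\sqrt v$. The sum in Lemma~\ref{lem:cum} has at most $v$ nonzero terms. Hence, by \eqref{eq:c}, any joint cumulant of the $Z$'s whose slots span a distance $k$ is at most $\kappa^{-2}(1-\kappa)^k$. In particular, all mixed moments of order at most $2r$ are bounded by $C$.

For $F\subseteq\{1,\dots,r\}$ and $n\ne n'$, expand the covariance of $\prod_{k\in F}Z_{k,n}$ and $\prod_{k\in F}Z_{k,n'}$ in cumulants. Only partitions with a block meeting both rounds contribute, so the covariance is at most $C(1-\kappa)^{|n-n'|}$. Let $\Gamma$ be the sum, over all $F$, of the squared errors of the empirical means of these products. Then $\E\Gamma\le C/n_0$.

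A joint cumulant of order $r\ge2$ is multilinear and invariant under translations. The untruncated estimator is therefore $v^{r/2}$ times a fixed polynomial in these empirical means, and $c$ is $v^{r/2}$ times the same polynomial in their expectations. Thus $(\hat c-c)^2\le Cv^r\Gamma$ when $\Gamma\le1$. By the truncation, this also holds when $\Gamma>1$. Taking expectations and using the Lipschitz property of \eqref{eq:inv} completes the proof.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $r\ge2$ and $J\ge2r$.
\begin{enumerate}
\item[(i)] If $(JL)^r\ge(4r)^rK$, then $\mathcal R_1(N)\le C\Phi_r/N$.
\item[(ii)] If $LJ^r\ge(4r)^rK$, then $\mathcal R_0(N)\le C\Phi_r/N$.
\end{enumerate}
Both bounds are attained with matrices whose entries are $0$ or $1$.
\end{theorem}

\begin{proof}
For $n\le M^r$, there are $n$ distinct words in $\mathbb Z_M^r$ in which each symbol appears at most $\lceil n/M\rceil$ times at each position. Indeed, take them from $\lceil n/M\rceil$ cosets of the subgroup of constant words, starting with that subgroup. Call such a choice \emph{balanced}.

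Put $M:=\lfloor J/(2r)\rfloor\ge J/(4r)$ and $G:=\max\{L,\lceil K/M^r\rceil\}$. Then $G\le L^r$ in case (i), and $G=L$ in case (ii). Divide $\mathcal P$ into $G$ groups of size at most $\lceil K/(2G)\rceil\le M^r$. Give the groups balanced \emph{outer} words in $\mathbb Z_L^r$, which are constant in case (ii). Within each group, give the pairs balanced \emph{inner} words in $\mathbb Z_M^r$.

The orientation of $(i,j)$ is the sign of $j-i$. Let $U_k(e)$ consist of the directed pairs that have the orientation of $e$ and whose outer and inner words agree with those of $e$ at position $k$. Let $a(e)$ be the outer word of $e$, and place the counter of $U_k(e)$ in configuration $a_k(e)$. Each configuration then has at most $2rM\le J$ counters, and $\bigcap_kU_k(e)=\{e\}$. Since $GM\le2K$,
\[
|U_k(e)|\le\Big\lceil\frac GL\Big\rceil\Big\lceil\frac K{2GM}\Big\rceil\le\frac{5K}{LM}\le20\,rw .
\]
The list is thus $(20\,rw,G)$-separating, with $G\le C\max\{L,K/J^r\}$. Now apply Lemma~\ref{lem:sep}.
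\end{proof}

\subsection{A lower bound for all schemes}
The lower bound is local, so it is not caused by a few unfavorable parameter values. Fix $\theta^0\in\Theta$, and select one direction $e$ of each pair $g\in\mathcal P$. For $x\in[1-\delta,1+\delta]^{\mathcal P}$, define $\theta(x)$ by one of the two rules
\begin{align*}
\text{(A)}\qquad(\lambda_e,\lambda_{\bar e},m_e,m_{\bar e})&=(x_g\lambda^0_e,\ x_g\lambda^0_{\bar e},\ m^0_e,\ m^0_{\bar e}),\\
\text{(B)}\qquad(\lambda_e,\lambda_{\bar e},m_e,m_{\bar e})&=(x_g\lambda^0_e,\ \lambda^0_{\bar e},\ m^0_e/x_g,\ x_gm^0_{\bar e}).
\end{align*}
We assume that $\delta\in(0,\frac12]$ and that $\theta(x)\in\Theta$ for all these $x$. Rule (A) yields a bound for the immigration rates even when the reply probabilities are known. Rule (B) yields a bound for the reply probabilities.

By \eqref{eq:c}, rule (A) multiplies $c_e(k)$ and $c_{\bar e}(k)$ by $x_g$, for every $k$. Rule (B) multiplies $c_e(k)$ by $x_g$ and leaves $c_{\bar e}(k)$ unchanged. In both cases, for either direction $f$ of $g$,
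\begin{equation}\label{eq:b}
b_f(k):=\frac{\partial c_f(k)}{\partial x_g}\quad\text{does not depend on $x$, and}\quad 0\le b_f(k)\le\kappa^{-2}(1-\kappa)^k .
\end{equation}

For a probability measure $q$ and a signed measure $\xi$ on a countable set, put
\[
\|\xi\|_q^2:=\sum_y\xi(y)^2/q(y),
\]
with $0/0=0$. We drop the subscript when $q$ is clear. This norm is multiplicative over product measures. By Cauchy--Schwarz, it does not increase when $\xi$ and $q$ are pushed forward by the same map. In particular,
\begin{equation}\label{eq:conv}
\|\xi*\xi'\|_{q*q'}\le\|\xi\|_q\,\|\xi'\|_{q'} .
\end{equation}
If $P_x$ is the law of the data, the Fisher information in direction $h$ is $\mathcal I_x(h):=\|\partial_hP_x\|^2_{P_x}$.

We first bound $\mathcal I_x$ by quantities that involve only independent Poisson traffic. Fix $S\subseteq E$. Let $q_{\ell,u}$ be the law of $A_\ell W$, where the $W_e$ are independent $\operatorname{Poisson}(u)$ variables for $e\in S$ and are zero otherwise. Let $\Delta_{\ell,e}\,\xi:=\xi(\cdot-y)-\xi$, where $y$ is column $e$ of $A_\ell$.

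Let $\mathcal P_S$ be the set of pairs with both directions in $S$. For $h\in\mathbb R^{\mathcal P_S}$, extended by zero to $\mathcal P$, write $h_e$ for the entry of the pair $\{e,\bar e\}$. A \emph{lag set} is a finite set $D\subset\{0,1,2,\dots\}$ that contains $0$. For a lag set $D$ and $\bl\in\{1,\dots,L\}^D$, define
\[
\xi_{D,\bl,u}(h):=\sum_{e\in E}h_e\,b_e(\max D)\bigotimes_{k\in D}\Delta_{\bl(k),e^{(k)}}\,q_{\bl(k),u},
\qquad
Q_{D,\bl,u}(h):=\|\xi_{D,\bl,u}(h)\|^2,
\]
where the norm is taken with respect to $\bigotimes_{k\in D}q_{\bl(k),u}$.

\begin{lemma}\label{lem:fisher}
Let $t:=\kappa^2$. For all $x$ and all $h\in\mathbb R^{\mathcal P_S}$,
\[
\mathcal I_x(h)\le\sum_{n=1}^N\ \sum_{D:\,\max D<n}Q_{D,\,(\ell_{n-k})_{k\in D},\,t}(h).
\]
\end{lemma}

\begin{proof}
Classify the threads by their messages in slots $1,\dots,N$. This gives finitely many classes $\omega$, with independent Poisson counts whose means $\nu_\omega(x)$ are smooth in $x$. Let $\sigma_\omega$ translate a measure on the data space by the contribution of one thread of class $\omega$. Differentiating the Poisson probabilities gives
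\[
\partial_hP_x=\sum_\omega(\partial_h\nu_\omega)\,(\sigma_\omega-1)P_x .
\]
The operator $\sigma_\omega$ is a product of factors $1+\Delta$, one for each message of $\omega$, each acting on the observation in the slot of that message. Expand this product. A nonconstant term is specified by its last slot $n$, the direction $e$ in that slot, and the set $D$ of lags at which it has a factor. It occurs for exactly those classes that are alive in slots $n-\max D$ and $n$ and have direction $e$ in slot $n$. Its total coefficient is therefore $\partial_hc_e(\max D)=h_eb_e(\max D)$.

Threads of length one have mean $\lambda_e(1-m_e)\ge t$ in each slot and direction. Hence $P_x=q*P_x'$, where $q:=\bigotimes_nq_{\ell_n,t}$ and $P_x'$ is a probability measure. Let $\Xi$ be the result of applying the expanded operator to $q$. Then $\partial_hP_x=\Xi*P'_x$, and \eqref{eq:conv} gives $\mathcal I_x(h)\le\|\Xi\|_q^2$.

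Each $\Delta_{\ell,e}\,q_{\ell,t}$ has total mass zero. Terms of $\Xi$ that act on different sets of slots are therefore orthogonal, and summing their squared norms gives the claim.
\end{proof}

The idea of the next proof is as follows. At an intensity $s$ slightly above $1/w$, the counters already lose track of single messages on most pairs (Lemma~\ref{lem:core}). The remaining traffic acts as noise. It reduces squared norms by a factor of order $s^r$, except in about $J^{r-1}$ dimensions (Lemma~\ref{lem:smooth}). Under the hypotheses below, we can avoid all these dimensions and still perturb $x$ in $K/8$ independent directions.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $r\ge2$ there are constants $C_1,C_2$, depending only on $r$ and $\kappa$, with the following property. Assume that either
\begin{enumerate}
\item[(i)] $C_1(JL\log^4K)^{r-1}\le K$, or
\item[(ii)] $\theta^0\in\Theta_0$ and $C_1L(J\log^4K)^{r-1}\le K$.
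\end{enumerate}
Then, under rule {\rm(A)} or {\rm(B)}, every scheme and every estimator $\hat x$ satisfy
\[
\sup_x\frac1K\,\E_{\theta(x)}\|\hat x-x\|^2\ \ge\ \frac1{64}\Big(\frac5{\delta^2}+\frac{C_2N\log^{7r}K}{\Phi_r}\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
With $C_0$ as in Lemma~\ref{lem:core}, put
\[
s_*:=\frac{C_0\log^3K}w,\qquad s:=(r+1)s_*,\qquad\eta:=\frac st,\qquad B:=\frac{rsK}L=r(r+1)C_0J\log^3K .
\]
Either hypothesis gives $w\ge C_1\log^4K$. For large $C_1$ we thus have $1/K\le\eta\le\kappa/2$ and $s_*\le1$. Lemma~\ref{lem:core} provides a set $S$ with $|E\setminus S|\le K/4$, and numbers $\chi_{\ell,e}\ge0$ for $e\in S$, such that
\begin{equation}\label{eq:core}
\sum_{\ell}\chi_{\ell,e}\le1,\qquad
\sum_{e\in S}\chi_{\ell,e}\le\frac KL,\qquad
\|\Delta_{\ell,e}\,q_{\ell,u}\|^2\le\frac{s_*}u\,\chi_{\ell,e}\quad(u\ge s_*).
\end{equation}
In particular $|\mathcal P_S|\ge K/4$. Put $T:=\lceil(r+1)\kappa^{-1}\log K\rceil$, and call a lag set \emph{short} if $|D|\le r$ and $\max D\le T$. There are at most $C\log^{r-1}K$ short sets.

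\smallskip
\emph{Step 1: traces.}
Let $z_D:=2\kappa^{-4}(1-\kappa)^{2\max D}$. When $h$ is a coordinate vector, $\xi_{D,\bl,u}(h)$ has two terms. So \eqref{eq:b} and \eqref{eq:core} give, for $u\ge s$,
\[
\tr Q_{D,\bl,u}\le z_D\Big(\frac su\Big)^{|D|}\sum_{e:\ e,\bar e\in S}\ \prod_{k\in D}\chi_{\bl(k),e^{(k)}} .
\]
Bounding all factors with $k\neq0$ by one gives the first inequality below, and summing over $\bl$ gives the second:
\begin{equation}\label{eq:tr}
\tr Q_{D,\bl,u}\le z_D\Big(\frac su\Big)^{|D|}\frac KL,
\qquad
\sum_{\bl}\tr Q_{D,\bl,s}\le z_DK .
\end{equation}
Summing over the gaps between successive elements of $D$, we also have
\begin{equation}\label{eq:gaps}
\sum_{D:\,|D|=j}(1-\kappa)^{\max D}\le\kappa^{1-j}.
\end{equation}

\smallskip
\emph{Step 2: a subspace of directions.}
The measure $\xi_{D,\bl,t}(h)$ is the convolution of $\xi_{D,\bl,s}(h)$ with $\bigotimes_kq_{\bl(k),t-s}$. For short $D$, apply Lemma~\ref{lem:smooth}(b) to this product, with index set $S\times D$ and order $j\in\{r,r+1\}$. Its hypothesis holds with the present $B$, by \eqref{eq:core} and $s/j\ge s_*$. Thus
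\begin{equation}\label{eq:gain}
Q_{D,\bl,t}\le2\eta^{j}\,Q_{D,\bl,s}\quad\text{on a subspace $V^j_{D,\bl}\subseteq\mathbb R^{\mathcal P_S}$ of codimension at most $6B^{j-1}$.}
\end{equation}

Let $V'$ be the intersection of the spaces $V^r_{D,\bl}$ over all short $D$ with $|D|<r$ and all $\bl$. Its codimension is at most $C(L\log K)^{r-1}B^{r-1}$. In case (ii), $b_e(k)=0$ for $k\ge1$, so all forms with $D\ne\{0\}$ vanish. We then intersect only over $D=\{0\}$, and the codimension is at most $6LB^{r-1}$. In both cases it is at most $K/16$ if $C_1$ is large.

No restriction is needed when $|D|=r$. In that case $\xi_{D,\bl,s}(h)$ lies in a tensor product of $r$ spaces of measures of mass zero. By Lemma~\ref{lem:smooth}(a), convolution has squared norm at most $\eta$ on each factor, and hence at most $\eta^r$ on the tensor product.

Next, by \eqref{eq:tr} and \eqref{eq:gaps}, the form $\sum_{D\text{ short}}\sum_{\bl}Q_{D,\bl,s}$ has trace at most $CK$. At most $K/16$ of its eigenvalues exceed $16C$. Let $V$ be the intersection of $V'$ with the span of the other eigenvectors. Then $\dim V\ge K/8$, and
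\begin{equation}\label{eq:V}
Q_{D,\bl,t}(h)\le2\eta^rQ_{D,\bl,s}(h)\le C\eta^r\|h\|^2
\qquad\text{for all $h\in V$, all short $D$ and all $\bl$.}
\end{equation}
Note that $V$ depends neither on $x$ nor on the schedule.

\smallskip
\emph{Step 3: the information on $V$.}
Write $\tr_V$ for the trace of a form restricted to $V$, and put $\Psi:=\eta^r\min\{K/L,B^r\}$. Since $\eta\le1$ and $\eta K/L\le CB$, we have $\eta^{r+1}K/L\le C\Psi$.

Let $D$ be short. By \eqref{eq:V} and \eqref{eq:tr}, $\tr_VQ_{D,\bl,t}\le C\eta^rK/L$. For a second bound, split $V$ into $V\cap V^{r+1}_{D,\bl}$ and its orthogonal complement in $V$, which has dimension at most $6B^r$. Using \eqref{eq:gain} and \eqref{eq:tr} on the first part and \eqref{eq:V} on the second,
\[
\tr_VQ_{D,\bl,t}\le C\eta^{r+1}K/L+C\eta^rB^r .
\]
Together, these bounds give $\tr_VQ_{D,\bl,t}\le C\Psi$.

For the other lag sets, \eqref{eq:tr} and \eqref{eq:gaps} give
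\[
\sum_{D\text{ not short}}\max_{\bl}\tr Q_{D,\bl,t}
\le\frac{CK}L\Big(\sum_{j>r}\Big(\frac\eta\kappa\Big)^j+(1-\kappa)^T\Big)\le C\eta^{r+1}\frac KL\le C\Psi,
\]
because $\eta\le\kappa/2$ and $(1-\kappa)^T\le K^{-r-1}\le\eta^{r+1}$. Finally, $\Psi\le CK\log^{6r}K/\Phi_r$. Lemma~\ref{lem:fisher} therefore yields
\begin{equation}\label{eq:info}
\sup_x\,\tr_V\mathcal I_x\le C_2NK\log^{7r}K/\Phi_r .
\end{equation}

\smallskip
\emph{Step 4: the van Trees argument} \cite{GL}.
Give $x$ the prior density
\[
\varpi(x)=\prod_{g\in\mathcal P}\frac1\delta\cos^2\Big(\frac{\pi(x_g-1)}{2\delta}\Big).
\]
It vanishes on the boundary of the cube, and its Fisher information in direction $h$ is $\pi^2\|h\|^2/\delta^2$. We may assume that $\hat x$ takes values in the cube. For each $h$ in an orthonormal basis of $V$, integration by parts gives
\[
\int\sum_y\langle\hat x(y)-x,h\rangle\,\partial_h\big(\varpi(x)P_x(y)\big)\,dx=1 .
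\]
Sum over the basis and apply Cauchy--Schwarz. The prior score and the data score are uncorrelated, so under the joint law of $x$ and the data,
\[
(\dim V)^2\le\E\|\hat x-x\|^2\cdot\Big(\sup_x\tr_V\mathcal I_x+\frac{\pi^2\dim V}{\delta^2}\Big).
\]
The theorem follows from \eqref{eq:info} and $K/8\le\dim V\le K/2$.
\end{proof}

\begin{remark}
The prior in Step 4 does not depend on the scheme. The bound therefore also holds when the counters and the schedule are drawn at random, independently of the traffic. It also applies to censored or noisy readings, since an estimator could produce these from the exact ones.\hfill$\Diamond$
\end{remark}

\subsection{The value of replies}
Fix $\varepsilon\in(0,10^{-4}]$, and let $N_i$ be the least $N$ with $\mathcal R_i(N)\le\varepsilon$. Thus $N_1$ is the number of slots needed with replies, and $N_0$ the number needed without.

\begin{theorem}[Optimal observation time]\label{thm:main}
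Let $d\to\infty$ and $J\to\infty$, with $J=K^{\alpha+o(1)}$ and $L=K^{\beta+o(1)}$, where $\alpha,\beta\ge0$ and $0<\alpha+\beta<1$. Put
\[
f(r):=(1-\alpha-\beta)\,r+\max\{\beta,\,1-\alpha r\}.
\]
\begin{enumerate}
\item[(a)] If $1/(\alpha+\beta)$ is not an integer, then $N_1=K^{f(r_1)+o(1)}$, where $r_1:=\lceil1/(\alpha+\beta)\rceil$.
\item[(b)] If $\alpha>0$ and $(1-\beta)/\alpha$ is not an integer, then $N_0=K^{f(r_0)+o(1)}$, where $r_0:=\lceil(1-\beta)/\alpha\rceil$. If $\alpha=0$, then $N_0$ grows faster than every power of $K$.
\item[(c)] Let $\alpha>0$. Then $r_1\le r_0$, with equality if $\beta=0$. If $r_1<r_0$, then $f(r_1)<f(r_0)$.
\end{enumerate}
More precisely, in {\rm(a)} and the first part of {\rm(b)} we have, for $r=r_i$ and large $d$,
\[
\frac{\Phi_r}{C\log^{7r}K}\le N_i\le\frac{C\,\Phi_r}\varepsilon .
\]
\end{theorem}

\begin{proof}
In (a) we have $r_1\ge2$ and $(r_1-1)(\alpha+\beta)<1<r_1(\alpha+\beta)$. So hypothesis (i) of both Theorems~\ref{thm:upper} and~\ref{thm:lower} holds for $r=r_1$ and large $d$. Likewise, in (b) with $\alpha>0$, hypothesis (ii) of both theorems holds for $r=r_0\ge2$. Theorem~\ref{thm:upper} gives the upper bound on $N_i$.

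For the lower bound, use rule (A) with $\delta=\frac14$ and $\lambda^0_e=1$, taking $m^0_e=\frac12$ for $i=1$ and $m^0_e=0$ for $i=0$. Then $x_g=\lambda_e$, so by Theorem~\ref{thm:lower} the inequality $\mathcal R_i(N)\le10^{-4}$ forces $C_2N\log^{7r}K\ge\Phi_r$. The exponents follow from $\Phi_r=K^{f(r)+o(1)}$. If $\alpha=0$, then hypothesis (ii) of Theorem~\ref{thm:lower} holds for every fixed $r\ge2$ and large $d$, and $f(r)\to\infty$ as $r\to\infty$.

For (c), we have $(1-\beta)(\alpha+\beta)-\alpha=\beta(1-\alpha-\beta)\ge0$, which gives the first two claims. If $r_1<r_0$, then $r_0\ge3$. Hence $1-\alpha-\beta>\alpha$, and $f$ is strictly increasing.
\end{proof}

\section{Illustrations}\label{sec:ill}

\begin{example}[Polling individuals]
Divide the individuals into $L$ teams of equal size. Let configuration $\ell$ record the numbers of messages sent and received by each member of team $\ell$, so that $J=2d/L$. The case $L=1$ is the scheme of \cite{HMW}.

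For $e=(i,j)$ with $i<j$, let $U_1(e)$ be the pairs with sender $i$ and $U_2(e)$ the pairs with receiver $j$, and use the reversed sets for $\bar e$. For $r=2$ this list is $(d-1,L^2)$-separating, so by Lemma~\ref{lem:sep} its risk on $\Theta_1$ is at most $Cd^2L^2/N$. Since $\Phi_2$ is of order $d^2L^2$, Theorem~\ref{thm:lower} shows that no scheme with the same $J$ and $L$ needs fewer slots, up to logarithmic factors.

Without replies the same budget is worth much less. For $L=d^{0.1}$, the best scheme needs $d^{3.1+o(1)}$ slots, against $d^{2.2+o(1)}$ with replies. For $L=d$, Theorem~\ref{thm:lower}(ii) applies with every fixed $r$. No polynomial number of slots is then enough, against $d^{4+o(1)}$ with replies.\hfill$\Diamond$
\end{example}

\begin{example}[Other budgets]
The table evaluates Theorem~\ref{thm:main}, omitting factors $d^{o(1)}$.
\[
\begin{array}{cc|cc|cc}
J&L&r_1&N_1&r_0&N_0\\\hline
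d^{1.1}&1&2&d^{1.8}&2&d^{1.8}\\
d^{0.9}&1&3&d^{3.3}&3&d^{3.3}\\
d^{0.8}&d^{0.3}&2&d^{2.2}&3&d^{3}\\
d^{0.2}&d^{0.9}&2&d^{3.4}&6&d^{6.3}\\
\log d&d^{1.1}&2&d^{3.8}&-&\text{superpolynomial}
\end{array}
\]
The scheme of \cite{HMW} sits at a jump. With $2d$ fixed counters, order $d^2$ slots suffice. With $d^{1-\gamma}$ fixed counters, for any $\gamma\in(0,1)$, every scheme needs more than $d^3$ slots once $d$ is large.\hfill$\Diamond$
\end{example}

\section{Concluding Remarks}

We have determined how the observation time of a branching network depends on the number of counters read per slot and on the number of configurations available. Replies allow counters from different configurations to be combined. This can lower the order of the cumulants needed to isolate a pair, and in the regimes of Theorem~\ref{thm:main} replies give a polynomial gain exactly when that order drops.

The following questions remain open.
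\begin{itemize}
\item[$\circ$] \emph{Logarithmic factors.} The bounds differ by a factor $\log^{7r}K$, and they leave a window of polylogarithmic width around each jump of $r$.
\item[$\circ$] \emph{Adaptive schedules.} The orthogonality in Lemma~\ref{lem:fisher} uses that the schedule does not depend on the data. We do not know whether an observer who reacts to earlier readings can gain a power of $K$.
\item[$\circ$] \emph{Long conversations.} Our constants deteriorate as the reply probabilities approach one. In that regime, replies may also help an observer whose counters are fixed.
\end{itemize}

\appendix

\section{Two lemmas}

The first lemma concerns any finite family $(y_f)_{f\in F}$ of integer vectors. Let $q_u$ be the law of $\sum_fW_fy_f$, where the $W_f$ are independent $\operatorname{Poisson}(u)$ variables, and let $\Delta_f\xi:=\xi(\cdot-y_f)-\xi$. Let $\mathcal O_s$ be the Hilbert space of signed measures with $\|\xi\|_{q_s}<\infty$. Part (a) is a form of the maximal correlation inequality of \cite{DKS}.

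\begin{lemma}\label{lem:smooth}
Let $0<s\le t$.
\begin{enumerate}
\item[(a)] If $\xi\in\mathcal O_s$ has total mass zero, then $\|\xi*q_{t-s}\|_{q_t}^2\le(s/t)\,\|\xi\|_{q_s}^2$.
\item[(b)] Let $j\ge1$ be an integer and let $B\ge1$. Assume that $s\sum_f\|\Delta_fq_{s/j}\|^2_{q_{s/j}}\le B$. Then $\mathcal O_s$ has a subspace of codimension at most $6B^{j-1}$ on which
\[
\|\xi*q_{t-s}\|_{q_t}^2\le2(s/t)^j\,\|\xi\|_{q_s}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_u$ be the law of $(W_f)_{f\in F}$. On measures on $\mathbb N_0^F$, let $\Delta_f$ act through the unit shift in coordinate $f$. For multi-indices $\gamma\in\mathbb N_0^F$, the densities $\Delta^\gamma p_u/p_u$ are the Charlier polynomials. They form an orthogonal basis of $L^2(p_u)$, and
\[
\|\Delta^\gamma p_u\|^2_{p_u}=\gamma!/u^{|\gamma|},\qquad(\Delta^\gamma p_s)*p_{t-s}=\Delta^\gamma p_t .
\]
Let $\mathcal H$ be the Hilbert space of signed measures with $\|\zeta\|_{p_s}<\infty$. Let $\Pi$ be the orthogonal projection onto the span of the $\Delta^\gamma p_s$ with $|\gamma|<j$.

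Let $\phi:\mathcal H\to\mathcal O_s$ be the pushforward under $W\mapsto\sum_fW_fy_f$. Its adjoint $\phi^*$ composes densities with this map, so $\phi^*$ is an isometry and $\phi\phi^*=1$. Pushforward commutes with convolution and does not increase norms. Expanding $\zeta$ in the Charlier basis, we therefore obtain
\begin{equation}\label{eq:damp}
\|(\phi\zeta)*q_{t-s}\|_{q_t}^2\le\|\zeta*p_{t-s}\|^2_{p_t}\le(s/t)^j\,\|\zeta\|^2_{p_s}\qquad\text{whenever }\Pi\zeta=0 .
\end{equation}
Part (a) is the case $j=1$ and $\zeta=\phi^*\xi$.

For (b), consider the finite-rank operator $P:=\phi\Pi\phi^*$ on $\mathcal O_s$, which satisfies $0\le P\le1$. Write $q_s$ as the convolution of $j$ copies of $q_{s/j}$. For $|\gamma|<j$, let each difference in $\Delta^\gamma$ act on a different copy. By \eqref{eq:conv},
\[
\|\Delta^\gamma q_s\|^2\le\prod_f\|\Delta_fq_{s/j}\|^{2\gamma_f}.
\]
The multinomial theorem now gives
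\[
\tr P=\sum_{|\gamma|<j}\frac{s^{|\gamma|}}{\gamma!}\,\|\Delta^\gamma q_s\|^2\le\sum_{i<j}\frac{B^i}{i!}\le3B^{j-1}.
\]
So at most $6B^{j-1}$ eigenvalues of $P$ exceed $\frac12$. On the orthogonal complement of their eigenvectors, $1-P$ has an inverse of norm at most $2$. For $\xi$ in this complement, put
\[
\psi:=(1-P)^{-1}\xi,\qquad\zeta:=(1-\Pi)\phi^*\psi .
\]
Then $\Pi\zeta=0$ and $\phi\zeta=(1-P)\psi=\xi$. Moreover, $\|\zeta\|^2=\langle\psi,(1-P)\psi\rangle\le2\|\xi\|^2$. The claim follows from \eqref{eq:damp}.
\end{proof}

The second lemma supplies the hypothesis of Lemma~\ref{lem:smooth}(b) for arbitrary counters, after a quarter of the directed pairs have been set aside.

\begin{lemma}\label{lem:core}
There is an absolute constant $C_0\ge1$ with the following property. Assume that $s_*:=C_0\log^3K/w\le1$. Then for all matrices $A_1,\dots,A_L\in\{0,\dots,K\}^{J\times K}$ there are a set $S\subseteq E$ with $|E\setminus S|\le K/4$ and numbers $\chi_{\ell,e}\ge0$ that satisfy \eqref{eq:core}.
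\end{lemma}

\begin{proof}
Put $B_0:=3J\log K$, $u_1:=400LB_0/K$ and $n:=\lceil2\log_2K\rceil$. Choose $C_0$ so that $s_*\ge8n^2u_1$. In particular, $1/K\le u_1\le1$.

\smallskip
\emph{Step 1: choice of $S$.}
Let $W_e$, $e\in E$, be independent $\operatorname{Poisson}(u_1)$ variables, and let $W_S$ be this vector with the entries outside $S$ set to zero. Write $\mathrm H$ for entropy. Each coordinate of $A_\ell W_S$ is a nonnegative integer with mean at most $K^2$, so its entropy is at most $1+\log(1+K^2)\le3\log K$. Thus $\mathrm H(A_\ell W_S)\le B_0$.

Start from $S=E$. As long as the removal of some element lowers $\sum_\ell\mathrm H(A_\ell W_S)$ by more than $4LB_0/K$, remove that element. This stops after at most $K/4$ removals. For the final $S$ and $e\in S$, the difference
\[
\mathrm I_{\ell,e}:=\mathrm H(A_\ell W_S)-\mathrm H(A_\ell W_{S\setminus\{e\}})
\]
is the mutual information between $W_e$ and $A_\ell W_S$. The stopping rule gives the first inequality below, and the independence of the $W_e$ gives the second:
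\[
\sum_\ell\mathrm I_{\ell,e}\le\frac{4LB_0}K,\qquad\sum_{e\in S}\mathrm I_{\ell,e}\le\mathrm H(A_\ell W_S)\le B_0 .
\]
Put $\tau_{\ell,e}:=6\,\mathrm I_{\ell,e}/u_1$ and $\chi_{\ell,e}:=\tau_{\ell,e}+1/(2K)$. Then $\sum_\ell\tau_{\ell,e}\le1/16$ and $\sum_e\tau_{\ell,e}\le K/(16L)$. Since $L\le K$, the first two inequalities in \eqref{eq:core} follow.

\smallskip
\emph{Step 2: a Hellinger bound.}
Fix $\ell$ and $e\in S$, and write $\tau=\tau_{\ell,e}$. Let $\sigma$ be translation by column $e$ of $A_\ell$. Let $q:=q_{\ell,u_1}$, and let $q'$ be the law of $A_\ell W_{S\setminus\{e\}}$. The events $\{W_e=0\}$ and $\{W_e=1\}$ both have probability at least $u_1/3$, so
\[
\mathrm I_{\ell,e}\ge\frac{u_1}3\big(\operatorname{KL}(q'\,\|\,q)+\operatorname{KL}(\sigma q'\,\|\,q)\big).
\]
The squared Hellinger distance $\operatorname{Hel}^2(p,p'):=\sum(\sqrt p-\sqrt{p'})^2$ is at most the Kullback--Leibler divergence. The triangle inequality thus gives $\operatorname{Hel}^2(\sigma q',q')\le\tau$. Convolution does not increase this distance, and hence
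\begin{equation}\label{eq:hel}
\operatorname{Hel}^2(\sigma q^{*n},q^{*n})\le\operatorname{Hel}^2(\sigma q,q)\le\tau\le1/16 .
\end{equation}
In particular, the total variation distance between $\sigma q$ and $q$ is at most $\frac14$.

\smallskip
\emph{Step 3: the tail of the likelihood ratio.}
Let $\zeta:=(q-\sigma^{-1}q)_+$. This measure has mass at most $\frac14$, and it satisfies $0\le\zeta\le q$ and $\sigma(q-\zeta)\le q$. Therefore
\[
\sigma q^{*n}=\sigma\zeta^{*n}+\sigma(q-\zeta)*\sum_{i=0}^{n-1}q^{*i}*\zeta^{*(n-1-i)}\le\sigma\zeta^{*n}+n\,q^{*n}.
\]
Let $\varrho:=\sigma q^{*n}/q^{*n}$, and take expectations under $q^{*n}=q_{\ell,u_2}$, where $u_2:=nu_1$. The last display gives $\E(\varrho-n)_+\le4^{-n}\le K^{-4}$, and so
\[
\E\big[\varrho\,\mathbf 1\{\varrho>2n\}\big]\le2K^{-4}.
\]
If $W'$ is the Poisson vector of intensity $u_2$ on $S$, then $\varrho(y)=\E[W'_e\mid A_\ell W'=y]/u_2$. By Jensen's inequality, $\E\varrho^3\le1+3/u_2+1/u_2^2\le5K^2$. Cauchy--Schwarz now gives
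\[
\E\big[\varrho^2\,\mathbf 1\{\varrho>2n\}\big]\le(5K^2\cdot2K^{-4})^{1/2}\le4/K .
\]

On $\{\varrho\le2n\}$ we have $(\varrho-1)^2\le8n(\sqrt\varrho-1)^2$. Combined with \eqref{eq:hel}, this yields
\[
\|\Delta_{\ell,e}\,q_{\ell,u_2}\|^2=\E(\varrho-1)^2\le8n\tau+4/K\le8n\,\chi_{\ell,e}.
\]
For $u\ge s_*\ge u_2$, Lemma~\ref{lem:smooth}(a) then gives
\[
\|\Delta_{\ell,e}\,q_{\ell,u}\|^2\le\frac{8n^2u_1}u\,\chi_{\ell,e}\le\frac{s_*}u\,\chi_{\ell,e},
\]
which is the last inequality in \eqref{eq:core}.
\end{proof}

\end{document}
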